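# Sharing events at forks: A correction and a short proof for task automaton decomposabilization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Top-down design of a multi-agent system requires the global task automaton to be bisimilar to the parallel composition of its projections onto the agents' event sets. Karimadini and Lin proposed an event-sharing algorithm for this purpose. Their main theorem asserts that it succeeds for every deterministic automaton, and that it uses the fewest communication links whenever their decomposability conditions hold after its greedy stage. We show by counterexamples that both assertions are false, so the theorem cannot be proved as stated. We then give a short, direct proof of a corrected theorem. With a modified last stage, the algorithm makes every finite deterministic automaton decomposable. The original algorithm does so for trees and for strongly connected automata. The number of added links is minimum if the greedy stage is replaced by an exact one and the automaton is decomposable at the end of that stage.

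## I. INTRODUCTION

In top-down cooperative control, a team receives one global task, and each agent follows the projection of this task onto the events that it knows. The design is correct when the local tasks, run in parallel, reproduce the global one. The task is then called decomposable.

Karimadini and Lin studied three questions in this setting. The first is which tasks are decomposable, for which they proposed four conditions, DC1–DC4 [2], [3]. The second is whether decomposability survives the loss of communication links [4]. The third is how to share events so that a given task becomes decomposable [1]. This paper concerns their answer to the third question, Theorem 1 of [1].

Related problems appear in computer science and in supervisory control. The projection used here is that of Morin [5]. Castellani, Mukund and Thiagarajan [6] characterized the transition systems that are synchronized products, and Willner and Heymann [7] studied the corresponding notion for languages. Komenda, Masopust and van Schuppen [8] proved that a related minimum event-sharing problem is NP-hard. Klukas and Neary [9] decompose tasks after giving each transition its own label, whereas here the global event set is fixed.

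The proof in [1] passes through DC1–DC4 and through a claim that a greedy covering is optimal. Both steps fail, and so does the theorem. We give a three-state automaton that satisfies DC1–DC4, is left unchanged by the algorithm, and is not decomposable. We also give a path on which the algorithm adds six links although five suffice. We know of no earlier correction.

Our proof of the corrected theorem uses neither DC3 and DC4 nor any result of [1]–[4]. One induction aligns two strings that look alike to a pair of agents. It yields two facts: an event is legal as soon as every agent that knows it considers it possible, and each projected automaton offers exactly the events that its agent considers possible. Together these give the bisimulation.

The idea of announcing the first events of two branches comes from [1], and it resembles well-branchedness of choreographies [10]. Exchanging adjacent commuting events is standard in trace theory [11], and the alignment lemma is a relative of the observer property [12].

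Section II fixes the notation and recalls the algorithm. Section III presents the counterexamples and the corrected theorem, and Section IV concludes. The lemmas are proved in the Appendix.

## II. PROBLEM FORMULATION

### A. Definitions and notations

A task automaton $A_S=(Q,q_0,E,\delta)$ is finite and deterministic, with a partial transition map, and all its states are reachable. Let $L(q)$ be the set of strings executable from $q$, and put $L=L(q_0)$. We write $t\le s$ when $t$ is a prefix of $s$. The automaton is a *tree* if each state is reached from $q_0$ by exactly one string. It is *strongly connected* if each state is reachable from every other.

Agent $i$ knows the events in $E_i$, where $E=\bigcup_{i=1}^nE_i$, and $loc(e)=\{i\mid e\in E_i\}$. Adding one event to one local event set is called adding a *link*. For $V\subseteq E$, the map $p_V$ erases from a string all events outside $V$, and $p_i=p_{E_i}$. The language $L$ is *separable* if it contains every $w$ such that $p_i(w)\in p_i(L)$ for all $i$.

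A transition is *hidden* from agent $i$ if its event is not in $E_i$. Let $\sim_i$ be the least equivalence on $Q$ that relates the two ends of each such transition. The *projection* $P_i(A_S)$ has the classes $[q]$ as states and $[q_0]$ as initial state. It has a transition $[q]\xrightarrow{e}[r]$ whenever $e\in E_i$ and $\delta(q,e)=r$, and it may be nondeterministic.

In the parallel composition $\|_iP_i(A_S)$, an event $e$ moves all components in $loc(e)$ together and leaves the others fixed. The automaton $A_S$ is *decomposable* if it is bisimilar to this composition.

Two events $a,b$ *commute at* $q$ if $ab,ba\in L(q)$ and $L(\delta(q,ab))=L(\delta(q,ba))$. Distinct events $a,b$ form a *critical pair* if they fail to commute at some state $q$ with $a,b\in L(q)$, or $ab\in L(q)$, or $ba\in L(q)$. The conjunction of DC1 and DC2 then reads:

**(D)** Every critical pair is contained in some $E_i$.

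A critical pair contained in no $E_i$ is *violating*.

Conditions DC3 and DC4, as stated in [1], appear only in our counterexamples. DC3 requires certain interleavings of projected strings to lie in $L$, so it holds if $L$ is separable. DC4 restricts nondeterministic local transitions, so it holds if every $P_i(A_S)$ is deterministic.

### B. Problem formulation

We recall Algorithm 3 of [1], grouping its nine steps into three stages.

**Algorithm 1** (Karimadini and Lin).

1. (Step 1.) Delete redundant links. Only shared events can be deleted, the union of the $E_i$ remains $E$, and a deletion is refused if it leaves a critical pair violating. The further restrictions imposed in [1] play no role here.
2. (Steps 2–7.) While a violating pair exists, choose $e$ and $i$ that maximize the number of violating pairs $\{e,e'\}$ with $e'\in E_i$, and add $e$ to $E_i$.
3. (Steps 8–9.) Add the links demanded by the following condition until it holds.

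**(S)** Let $s,t\in L(q)$ end in different states, with neither a prefix of the other. Suppose they do not begin with $ab$ and $ba$, respectively, for events $a,b$ that commute at $q$. Then every agent that knows an event occurring in both strings knows the first event of each.

The printed Step 9 says to return to "Step 1", a phrase carried over from Lemma 8 of [1], whose first step is Step 8 of the algorithm. Following the proof in [1], we read it as repeating Step 8. In all our counterexamples, (S) already holds when Stage 3 begins.

Theorem 1 of [1] makes two assertions about an undecomposable $A_S$:

- **(A)** Algorithm 1 makes $A_S$ decomposable.
- **(B)** If DC3 and DC4 hold after Stage 2, it does so with the minimum number of links.

**Problem 1.** Decide whether (A) and (B) hold. Where they fail, find corrections and prove them directly from the definitions.

## III. TASK AUTOMATON DECOMPOSABILIZATION

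### A. Motivating Examples

The first example refutes (A).

**Example 1.** Let $E_1=\{a,c\}$ and $E_2=\{a,d\}$, and let $A_S$ have the transitions

$$q_0\xrightarrow{a}q_1,\qquad q_0\xrightarrow{c}q_2,\qquad q_1\xrightarrow{a}q_2,\qquad q_1\xrightarrow{d}q_2 .$$

The critical pairs are $\{a,c\}$ and $\{a,d\}$. Hence (D) holds and $a$ cannot be deleted from either set. The only prefix-incomparable strings from one state that have a common event are $aa$ and $ad$, which end in the same state. Thus (S) holds, and Algorithm 1 changes nothing.

However, $P_1(A_S)$ merges $q_2$ with $q_1$, and $P_2(A_S)$ merges $q_2$ with $q_0$. After $c$, both components therefore enable $a$. The composition executes $ca\notin L$, so $A_S$ is not decomposable.

Both projections are deterministic. Moreover, $L=\{\varepsilon,a,c,aa,ad\}$ is separable, as one checks from $p_1(L)=\{\varepsilon,a,c,aa\}$ and $p_2(L)=\{\varepsilon,a,aa,ad\}$. So DC1–DC4 all hold, and the example also refutes the characterization quoted as Lemma 1 in [1].

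Changing the definition of projection would not rescue (A), as the next example shows.

**Example 2.** Let $E_1=\{a,b\}$, $E_2=\{a,e\}$ and $E_3=\{b,e\}$, with

$$q_0\xrightarrow{a}q_1,\qquad q_0\xrightarrow{b}q_1,\qquad q_1\xrightarrow{e}q_2 .$$

Each pair of events is critical and lies in exactly one set. Since $ae$ and $be$ end in the same state, (S) holds. Again Algorithm 1 changes nothing.

Consider any automata over these three sets whose composition executes $ae$ and $be$. The second can start with $p_2(be)=e$, and the third with $p_3(ae)=e$. Hence the composition executes $e\notin L$.

Assertion (B) fails even when the output is decomposable. The reason is the classical failure of greedy covering [13].

**Example 3.** Let $E_1=\{x_1,\dots,x_5\}$ and $E_2=\{y_1,\dots,y_6\}$. Form the connected bipartite graph with the following neighborhoods.

| Vertex | Neighbors |
|---|---|
| $y_1,\ y_2$ | $x_1,x_2,x_3,x_4,x_5$ |
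| $y_3$ | $x_1,x_2,x_3$ |
| $y_4$ | $x_3,x_4,x_5$ |
| $y_5$ | $x_1,x_2$ |
| $y_6$ | $x_4,x_5$ |

Let $w$ be the vertex sequence of a walk that uses every edge, and let $A_S$ be the path that spells $w$. The violating pairs are exactly the edges. No event is shared, so Stage 1 does nothing, and (S) is vacuous on a path.

Every $x_k$ has degree 4, so Stage 2 first adds $y_1,y_2$ to $E_1$. The $x_k$ now have degree 2, so it adds $y_3,y_4$. They then have degree at most 1, so it adds $y_5,y_6$. However ties are broken, six links are added, and none of them can be removed without violating (D).

At this point $E_1=E$, so $L$ is separable and $P_1(A_S)=A_S$. Since $P_2(A_S)$ is a path, DC3 and DC4 hold and $A_S$ is decomposable. But adding $x_1,\dots,x_5$ to $E_2$ achieves the same with five links.

### B. Enforcing DC1 and DC2

Although Stage 2 is not optimal, it establishes a necessary condition.

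**Lemma 1.** Stage 2 terminates with (D) satisfied, and further links preserve (D). Moreover, (D) holds whenever $A_S$ is decomposable.

*Proof:* See the Appendix.

### C. Enforcing agreement at forks

The failures in Examples 1 and 2 occur where two paths meet again. The following definitions take this into account.

**Definition 1** (Fork). A *fork* at $q$ is a pair $(s,t)$ of strings in $L(q)$ with different first events $a$ and $b$, respectively. It is *exempt* if all of the following hold:

- $a$ and $b$ commute at $q$;
- $s$ equals $a$ or begins with $ab$;
- $t$ equals $b$ or begins with $ba$.

**Definition 2** (Pendant transition). A transition is *pendant* if every state reachable from its target, including the target, is reached from $q_0$ by exactly one string.

A pendant transition lies on no cycle and is the only transition into its target. Its target is not $q_0$, and all transitions leaving that target are pendant.

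We replace (S) by two conditions. They apply to every non-exempt fork $(s,t)$ at every state $q$, with $b$ denoting the first event of $t$.

**(F1)** If $e$ occurs in both $s$ and $t$, then $loc(e)\subseteq loc(b)$.

**(F2)** If $e$ occurs in $s$ and the $b$-transition from $q$ is not pendant, then $loc(e)\subseteq loc(b)$.

Since $(t,s)$ is also a non-exempt fork, (F1) covers the first event of $s$ as well. Our exemption is slightly wider than the one in (S), because it includes the fork $(a,ba)$. This allows commuting private events to remain private, as Example 12 of [1] intends.

The next lemma is the core of the proof.

**Lemma 2** (Alignment). Assume (F1), and let $V=E_i\cap E_j$, where $i=j$ is allowed. Let $s,t\in L(q)$ satisfy $p_V(t)\le p_V(s)$, with $t$ empty or ending in an event of $V$. Then there is a string $z$ such that

$$tz\in L(q)\quad\text{and}\quad p_V(tz)=p_V(s).$$

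Moreover, $tz$ can be taken to be a rearrangement of $s$, unless $t=t'cf$ for events $c,f$ with $t'f\in L(q)$.

*Proof:* See the Appendix.

It has one consequence for the team and one for each agent.

**Lemma 3.** Assume (D) and (F1). If $w\in L$ and $p_i(we)\in p_i(L)$ for every $i\in loc(e)$, then $we\in L$.

*Proof:* See the Appendix.

**Lemma 4.** Assume (F1) and (F2). If $P_i(A_S)$ can reach the state $x$ on the string $u$, then an event $e\in E_i$ is enabled at $x$ if and only if $ue\in p_i(L)$.

*Proof:* See the Appendix.

For two classes of automata, the original condition is already strong enough.

**Lemma 5.** If $A_S$ is a tree, or is strongly connected with at least two states, then (S) implies (F1) and (F2).

*Proof:* See the Appendix.

### D. Feasible solution for task decomposabilization

**Algorithm 2.**

1. Delete redundant links as in Algorithm 1.
2. Add links that establish (D), either greedily as in Algorithm 1 or in any other way.
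3. While an inclusion $loc(e)\subseteq loc(b)$ required by (F1) or (F2) fails, add $b$ to every $E_i$ that contains $e$.

**Theorem 1.** Let $A_S$ be a finite deterministic task automaton with local event sets $E_1,\dots,E_n$ whose union is $E$.

1. Algorithm 2 terminates and makes $A_S$ decomposable.
2. If $A_S$ is a tree or is strongly connected, Algorithm 1 also does so.
3. Suppose that Stage 2 adds a smallest set of links establishing (D), and that $A_S$ is decomposable at the end of this stage. Then no smaller set of links, added to the event sets left by Stage 1, makes $A_S$ decomposable.

*Proof:* After Stage 1, both algorithms only add links, and at most $n|E|$ links can be added. Hence they terminate, and (D) holds at the end by Lemma 1.

For part 1, the final sets also satisfy (F1) and (F2). For each $w\in L$, relate $\delta(q_0,w)$ to every state $x=(x_1,\dots,x_n)$ that the composition can reach on $w$. Each $x_i$ is reached on $p_i(w)$, so Lemmas 4 and 3 give

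$$e\text{ is enabled at }x\iff p_i(we)\in p_i(L)\ \text{ for all } i\in loc(e)\iff we\in L .$$

Thus related states enable the same events. Their successors under such an event $e$ are related through $we$, and the initial states are related through $\varepsilon$. The relation is therefore a bisimulation.

For part 2, Lemma 5 supplies (F1) and (F2), and the same argument applies. The only remaining case is a one-state automaton, which is isomorphic to the composition of its projections.

For part 3, any set of links that makes $A_S$ decomposable establishes (D), by Lemma 1. It is therefore at least as large as the chosen set. ∎

**Remark 1** (Two agents). The decomposability hypothesis in part 3 holds, in particular, when Stage 3 of Algorithm 2 adds nothing. For $n=2$, each violating pair consists of one private event of each agent, and it is resolved exactly when one of the two is shared. A smallest set of links for Stage 2 is then a minimum vertex cover of a bipartite graph, which can be found in polynomial time by matching [14].

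**Remark 2** (Language projections). By induction on the length of a string, Lemma 3 shows that (D) and (F1) make $L$ separable. Hence (F2) is unnecessary if the local tasks are taken to be deterministic automata for the languages $p_i(L)$.

**Example 4.** In Example 2, Algorithm 2 adds $b$ to $E_2$ and $a$ to $E_3$, because of the fork $(ae,be)$. In Example 1 no transition is pendant, so the forks $(ad,c)$ at $q_0$ and $(a,d)$ at $q_1$ add $c$ to $E_2$ and $d$ to $E_1$. Both tasks become decomposable. In Example 1 the second link alone would suffice, so Stage 3 is not optimal in general.

## IV. CONCLUSIONS

Theorem 1 of [1] is false as stated, in both its feasibility and its optimality assertions. Feasibility holds for the original algorithm on trees and strongly connected automata, and for all finite deterministic automata once (S) is replaced by (F1) and (F2). Both results follow from one alignment lemma and an explicit bisimulation. Optimality of the added links holds when the covering stage is solved exactly and already yields a decomposable task. We make no optimality claim for the deletions in Stage 1 or for the links added in Stage 3.

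## V. APPENDIX

### A. Proof of Lemma 1

Whether a pair is critical does not depend on the local event sets, so adding a link creates no violating pair. Each round of Stage 2 removes at least one. This proves the first statement.

Now let $A_S$ be decomposable, and let $loc(a)\cap loc(b)=\emptyset$. Each state $q$ is bisimilar to a state of the composition, and so has the same language as that state. In the composition, $a$ and $b$ move disjoint sets of components. Hence $a,b\in L(q)$ implies $ab\in L(q)$, and $abs\in L(q)$ if and only if $bas\in L(q)$. So $\{a,b\}$ is not critical. ∎

### B. Proof of Lemma 2

We use induction on $|t|$, for all states at once. If $t=\varepsilon$, take $z=s$. Otherwise the last event $f$ of $t$ lies in $V$ and also occurs in $s$. Let $a$ and $b$ be the first events of $s$ and $t$.

If $a=b$, remove this event from both strings and apply the induction hypothesis at $\delta(q,b)$.

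If $a\ne b$, they are not both in $V$, because $p_V(t)\le p_V(s)$. Since $i,j\in loc(f)$, condition (F1) forces the fork $(s,t)$ to be exempt. There are two cases.

- If $s=abs'$, replace $s$ by its rearrangement $bas'$. This string lies in $L(q)$, has the same image under $p_V$, and begins with $b$. We are back in the case of equal first events.
- If $s=a$, then $p_V(t)=a$, so $a$ occurs in $t$ only as its last event. Exemption gives $t=ba$. Take $z=\varepsilon$. Since $a\in L(q)$, this is the exceptional case of the statement. ∎

### C. Proof of Lemma 3

We use induction on $|w|$. Suppose first that $w=w'c$ with $loc(c)\cap loc(e)=\emptyset$. Then $w'e\in L$ by induction. By (D), the events $c$ and $e$ commute at $\delta(q_0,w')$, so $we\in L$.

Otherwise there is $j\in loc(e)$ such that $w$ is empty or ends in an event of $E_j$. For each $i\in loc(e)$, choose $s_i\in L$ with $p_i(s_i)=p_i(we)$. Lemma 2, with $V=E_j$, $t=w$ and $s=s_j$, gives a string $v$ with

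$$wve\in L\quad\text{and}\quad p_j(v)=\varepsilon .$$

Take $v$ as short as possible. It remains to show that $v=\varepsilon$.

Suppose $v=v'c$. By minimality, $wv'e\notin L$. Hence $\{c,e\}$ is critical, and by (D) it lies in some $E_i$. For $V=E_i\cap E_j$ we have $e\in V$ and

$$p_V(wve)=p_V(we)=p_V(s_i).$$

Apply Lemma 2 with $t=wve$ and $s=s_i$. Its exceptional case is excluded by $wv'e\notin L$, so $wve$ is a prefix of a rearrangement of $s_i$. But $c\in E_i$ occurs in $s_i$ exactly as often as in $we$, and it occurs more often in $wve$. This is a contradiction. ∎

### D. Proof of Lemma 4

Fix the agent $i$ and put $\phi(q)=p_i(L(q))$. For a language $K$, write $K/u=\{y\mid uy\in K\}$. We first record two facts.

**(a)** *If $p_i(v)=\varepsilon$, $e\in E_i$ and $\delta(q,ve)=r$, then $\phi(r)=\phi(q)/e$.*

The inclusion $\subseteq$ is immediate. The reverse inclusion is Lemma 2 with $V=E_i$ and $t=ve$.

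**(b)** *If $q\xrightarrow{b}r$ is hidden and not pendant, then $\phi(q)=\phi(r)$.*

Clearly $\phi(r)\subseteq\phi(q)$. Conversely, let $s\in L(q)$ contain an event of $E_i$. If $s$ begins with $b$, then $p_i(s)\in\phi(r)$. Otherwise $(s,b)$ is a fork, and it is exempt by (F2), since $b\notin E_i$. Thus $s=a$ or $s=abs'$, where $a$ and $b$ commute at $q$. Then $a$, respectively $as'$, lies in $L(r)$ and has the same projection as $s$.

Now let $\hat q$ be the state obtained from $q$ by following hidden pendant transitions backwards as far as possible. It is well defined by the properties noted after Definition 2.

The two ends of a hidden pendant transition have the same $\hat q$. Neither end of a hidden non-pendant transition is the target of a pendant one. So both ends satisfy $\hat q=q$, and by (b) they have the same $\phi$. Consequently,

$$\Phi([q]):=\phi(\hat q)$$

is well defined on the states of $P_i(A_S)$.

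We have $\hat r=r$ if $r=q_0$ or if $r$ is the target of a transition that is not hidden. Hence $\Phi([q_0])=p_i(L)$. For a transition $q\xrightarrow{e}r$ with $e\in E_i$, fact (a) applied at $\hat q$ gives

$$\Phi([r])=\phi(r)=\phi(\hat q)/e=\Phi([q])/e .$$

By induction on $|u|$, every state $x$ reached on $u$ satisfies $\Phi(x)=p_i(L)/u$.

If $x=[q]$ has an $e$-successor $x'$, then $\varepsilon\in\Phi(x')=p_i(L)/ue$, so $ue\in p_i(L)$. Conversely, if $ue\in p_i(L)$, then $e\in\phi(\hat q)$. A path of hidden transitions then leads from $\hat q$ to a state that enables $e$. That state belongs to $x$, so $e$ is enabled at $x$. ∎

### E. Proof of Lemma 5

A non-exempt fork satisfies the hypotheses of (S) whenever its two strings end in different states. In a tree they always do, which gives (F1). Condition (F2) is vacuous there, since every transition is pendant.

In the strongly connected case, let $(s,t)$ be a non-exempt fork at $q$, and let $e$ occur in $s$. Extend $t$ by returning to $q$, executing $s$, and moving to a state other than $\delta(q,s)$. Extending a string keeps a fork non-exempt, and $e$ now occurs in both strings. So (S) gives $loc(e)\subseteq loc(b)$ for the first event $b$ of $t$. This proves both (F1) and (F2). ∎

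## REFERENCES

[1] M. Karimadini and H. Lin, "Communicate only when necessary: Cooperative tasking for multi-agent systems," arXiv:1106.3134, 2011.

[2] M. Karimadini and H. Lin, "Synchronized task decomposition for cooperative multi-agent systems," arXiv:0911.0231, 2009.

[3] M. Karimadini and H. Lin, "Cooperative tasking for deterministic specification automata," arXiv:1101.2002, 2011.

[4] M. Karimadini and H. Lin, "Fault-tolerant cooperative tasking for multi-agent systems," arXiv:1101.2003, 2011.

[5] R. Morin, "Decompositions of asynchronous systems," in *Proc. CONCUR*, 1998.

[6] I. Castellani, M. Mukund, and P. S. Thiagarajan, "Synthesizing distributed transition systems from global specifications," in *Proc. FSTTCS*, 1999.

[7] Y. Willner and M. Heymann, "Supervisory control of concurrent discrete-event systems," *International Journal of Control*, vol. 54, 1991.

[8] J. Komenda, T. Masopust, and J. H. van Schuppen, "Coordination control of discrete-event systems revisited," arXiv:1307.4332, 2013.

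[9] D. Klukas and C. Neary, "Assume/guarantee contracts for the compositional multi-agent reinforcement learning of heterogeneous teams," arXiv:2611.19078, 2026.

[10] F. Barbanera, I. Lanese, and E. Tuosto, "A theory of formal choreographic languages," arXiv:2210.08223, 2022.

[11] V. Diekert and G. Rozenberg, Eds., *The Book of Traces*. World Scientific, 1995.

[12] K. C. Wong and W. M. Wonham, "Hierarchical control of discrete-event systems," *Discrete Event Dynamic Systems*, vol. 6, 1996.

[13] D. S. Johnson, "Approximation algorithms for combinatorial problems," *Journal of Computer and System Sciences*, vol. 9, 1974.

[14] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.
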